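\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notas}[thm]{Notations}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Play Does at Least as Well as the Best Nash Equilibrium in General-Sum Bilinear Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Montbrun and Renault showed that, in diagonalizable bilinear games with real spectrum, Optimistic Gradient Descent Ascent (OGDA) either reaches a Nash equilibrium or sends both payoffs to $+\infty$. They proposed to read the second case as cooperation. We show that the phenomenon needs no spectral assumption, and we measure how good the cooperation is. In a first part, we extend their alternative to every unconstrained bilinear game, for average payoffs and with a sharp threshold on the step size. In a second part, we restrict the actions to Euclidean balls, so that payoffs can be compared with those of equilibria. For any two payoff matrices, and from a generic start near the origin, projected OGDA yields average payoffs whose product is asymptotically at least that of the \emph{best} Nash equilibrium, whether or not the play converges. In generic games with real spectrum, it converges to an equilibrium with the largest product, which is the choice made by Nash's bargaining criterion. A stronger bound holds, for logarithmic averages, when the players use any two algorithms from a wide class of no-regret rules. In some games these rules reach the social optimum although every Nash or correlated equilibrium pays zero.
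\end{abstract}

\section{Introduction}

Gradient methods are the default way of learning in games with continuous actions, and bilinear games are the setting in which they are best understood. Player 1 chooses $x\in\R^n$ and receives $x^TAy$, while player 2 chooses $y\in\R^p$ and receives $x^TBy$. When $B=-A$, simultaneous gradient steps spiral away from equilibrium. The usual remedy is Optimistic Gradient Descent Ascent (OGDA) \cite{popov,disz}:
\begin{equation}\label{ogda}
x_{t+1}=x_t+\eta A(2y_t-y_{t-1}),\qquad y_{t+1}=y_t+\eta B^T(2x_t-x_{t-1}).
\end{equation}
De Montbrun and Renault \cite{dmr} analyzed \eqref{ogda} for general $A$ and $B$. When the dynamics is diagonalizable and the eigenvalues of $B^TA$ are real, they found an alternative: the play converges to a Nash equilibrium, or both payoffs tend to $+\infty$ \cite[Theorem 3.15]{dmr}. A failure to converge is then good news for the players.

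This raises two questions. A real spectrum is a strong assumption, since non-real eigenvalues are exactly what makes the players chase each other in widening circles. Is there still cooperation in that case? And how good is the cooperation? Infinite payoffs cannot be ranked. The natural test is to bound the actions, and to compare what the players earn with what they could earn in equilibrium.

\medskip

Section \ref{sec_free} answers the first question. By Theorem \ref{thm_free}, the alternative holds for average payoffs in every game, up to a degenerate case which we also describe.

Section \ref{sec_ball} answers the second question and contains the main results. Each player now chooses in the unit Euclidean ball. The game typically has many equilibria, which the two players rank differently, and the worst one pays zero. Let $\gamma_1(T)$ and $\gamma_2(T)$ be the average payoffs of projected OGDA over $T$ stages. If some equilibrium pays both players a positive amount, Theorem \ref{thm_main} gives
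\begin{equation}\label{headline}
\liminf_{T\to\infty}\ \gamma_1(T)\,\gamma_2(T)\ \geq\ \max\big\{(x^TAy)(x^TBy)\ :\ (x,y)\text{ Nash equilibrium}\big\}.
\end{equation}
There is no other assumption on $A$ and $B$. The step size is a small constant, and the inequality has no error term. It is enough to start at a generic point near the origin, or to let one player start at zero. The play need not converge, and neither player knows the payoff of the other.

Theorem \ref{thm_select} shows that, under the spectral assumptions of \cite{dmr}, the play generically converges to an equilibrium attaining the maximum in \eqref{headline}. Theorem \ref{thm_rules} shows that the phenomenon is not tied to OGDA. Each player may use her own version of regularized or perturbed learning. The right-hand side of \eqref{headline} can then be replaced, for logarithmic averages, by $\max(\re\sqrt\mu)^2$ over the eigenvalues $\mu$ of $B^TA$. This number is at least as large, and it is positive unless all these eigenvalues lie in $\R_-$.

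The proofs do not describe the trajectories. Although the projected dynamics is nonlinear, its nonlinearity consists of two scalar damping rates, and the average damping rate of a player is essentially her average payoff. Each equilibrium defines two linear observables which amplify each other. Keeping them bounded requires a definite amount of damping, hence of payoff.

Section \ref{sec_illus} gives examples and discusses the limitations of the results, and Section \ref{sec_concl} concludes. The proofs of the theorems are gathered in the Appendix.

\bigskip
\noindent\textbf{Other Related Works}:

The role of negative real eigenvalues was also identified by Anagnostides et al.\ \cite{apfs}. Hadiji and Sachs \cite{hs} give a related local analysis for optimistic exponential weights in finite games.

General payoff guarantees for no-regret learning usually refer to the worst equilibrium \cite{rough}. In smooth games, optimistic mirror descent either comes close to an equilibrium or improves on the robust price of anarchy \cite[Theorem 3.8]{apfs}. In bimatrix games, it either comes close to an equilibrium or has negative regret \cite{afps}. Neither statement compares learning with the best equilibrium. Kleinberg et al.\ \cite{klpt} exhibit a family of games in which replicator cycles beat the equilibrium, and Ostrovski and van Strien \cite{ovs} study when fictitious play does so. Selection of efficient or bargaining outcomes is known for processes driven by rare random mistakes \cite{young,py}. We know of no earlier guarantee like \eqref{headline} for a gradient method and arbitrary payoff matrices.

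Bilinear games on spheres were introduced by Tang and Zhang \cite{tz}. They describe the equilibria by eigenvectors, and prove convergence of best replies for positive matrices. When $A=B$, our selection result is the familiar convergence of power and Oja iterations to a top singular pair \cite{oja}. Lemma \ref{lem_damp} is a discrete, optimistic relative of a principle of Hutson, Shen and Vickers \cite{hsv}: letting the diagonal terms of a symmetric cooperative system fluctuate in time cannot lower its growth rate.

\begin{notas}\rm
Norms are Euclidean, and matrices carry the operator norm. As in \cite{dmr}, $\cS(A,B)=\Sp(B^TA)\cup\Sp(AB^T)$ and $\mu_{\max}$ is the spectral radius of $B^TA$. Square roots have non-negative real part. We put
\[
M=\begin{pmatrix}0&A\\B^T&0\end{pmatrix},\qquad
\mu_+=\max\big(\{0\}\cup(\cS(A,B)\cap\R_+)\big),\qquad
\sigma=\max_{\mu\in\cS(A,B)}\re\sqrt\mu,
\]
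and we fix $L>0$ with $L\geq\max\{\norm A,\norm B\}$. Thus $\sqrt{\mu_+}\leq\sigma\leq\sqrt{\mu_{\max}}\leq L$. Given a play, $g_i(t)$ is the payoff of player $i$ at stage $t$, and $\gamma_i(T)=\frac1T\sum_{t=1}^Tg_i(t)$. For any sequence $(v_t)$ we write
\[
\delta v_t=v_t-v_{t-1},\qquad \tilde v_t=2v_t-v_{t-1}.
\]
\end{notas}

\section{Unconstrained Bilinear Games}\label{sec_free}

\subsection{Nash equilibrium or cooperation, in every game}

In this section the payoffs are $x^TAy+b^Tx$ and $x^TBy+f^Ty$, with $b\in\R^n$ and $f\in\R^p$. The Nash equilibria are the solutions of $Ay+b=0$ and $B^Tx+f=0$, and OGDA reads
\begin{equation}\label{ogda_aff}
x_{t+1}=x_t+\eta(A\tilde y_t+b),\qquad y_{t+1}=y_t+\eta(B^T\tilde x_t+f).
\end{equation}

\begin{thm}\label{thm_free}
Let $A,B,b,f$ be arbitrary. For all but finitely many $\eta>0$ such that $\eta\sqrt{\mu_{\max}}<\frac1{2\sqrt3}$, and for every initialization of \eqref{ogda_aff}, one of the following holds.
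\begin{enumerate}[label=\arabic*)]
\item $(x_t,y_t)$ converges exponentially fast to a Nash equilibrium.
\item Both $\gamma_1(T)$ and $\gamma_2(T)$ tend exponentially fast to $+\infty$.
\item $(x_t,y_t)$ is unbounded with polynomial growth. One payoff tends to $+\infty$, and the other tends to $+\infty$ or to $0$.
\end{enumerate}
Case 3) does not occur if an equilibrium exists and $\Ker M=\Ker M^2$. The constant $\frac1{2\sqrt3}$ cannot be increased.
\end{thm}

\subsection{Comments on Theorem \ref{thm_free}}

\begin{enumerate}[label=\alph*),wide]
\item Averaging is necessary. With non-real eigenvalues the stage payoffs can change sign forever, as formula \eqref{stage} shows. The theorem says that, from some date on, the accumulated gains always outweigh the losses.

\item The threshold is half the one that governs convergence in zero-sum games \cite{dmr}. Slightly above it, there are games in which $\liminf\gamma_1(T)=-\infty$.

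\item One may add to each payoff a term that is affine in the action of the opponent. This does not change the play. It does not affect case 2) either, since the cumulative payoffs are there of the order of the square of the growth of the actions.
\end{enumerate}

\section{Bilinear Games with a Budget}\label{sec_ball}

\subsection{The game and its equilibria}

From now on the payoffs are $x^TAy$ and $x^TBy$, and the actions must satisfy $\norm x\leq1$ and $\norm y\leq1$. One may think of $x_k^2$ as the share of a budget spent on activity $k$, with decreasing returns \cite{tz}. The profile $(0,0)$ is always an equilibrium, and each player secures a payoff of zero by playing $0$. It is therefore natural to rank outcomes by their \emph{Nash product}, the product of the two payoffs \cite{nash}. This ranking does not depend on the units in which each player counts.

\begin{pro}[see also \cite{tz}]\label{pro_ne}
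The largest Nash product of a pure or mixed Nash equilibrium is $\mu_+$.
\end{pro}

\begin{proof}
Replacing mixed strategies by their means preserves payoffs and equilibria. At a pure equilibrium with payoffs $\alpha,\beta$, we have $\alpha,\beta\geq0$, $Ay=\alpha x$ and $B^Tx=\beta y$. If $\alpha\beta>0$, then $y\neq0$ and $B^TAy=\alpha\beta y$. Conversely, if $B^TAy=\mu y$ with $\mu>0$ and $\norm y=1$, then $(Ay/\norm{Ay},y)$ is an equilibrium with product $\mu$.
\end{proof}

\subsection{OGDA does at least as well as the best equilibrium}

\begin{defi}
Let $\Pi(v)=v/\max\{1,\norm v\}$. Projected OGDA is the algorithm
\begin{equation}\label{pogda}
x_{t+1}=\Pi(x_t+\eta A\tilde y_t),\qquad y_{t+1}=\Pi(y_t+\eta B^T\tilde x_t),
\end{equation}
where $x_0,y_0,x_{-1},y_{-1}$ belong to the unit balls.
\end{defi}

This is the standard version with a single projection \cite{mt}. Every equilibrium is a fixed point, so some initializations have to be excluded.

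\begin{defi}
A statement holds \emph{from generic light starts} if it holds in both of the following situations.
\begin{itemize}
\item Cold start: $y_{-1}=y_0=0$ and $x_{-1}=x_0$, where $x_0$ is any point of the ball outside a finite union of proper subspaces.
\item Small start: $(x_0,y_0,x_{-1},y_{-1})=\varepsilon Z$, where $Z$ is any vector outside a finite union of proper subspaces, and $0<\varepsilon<\varepsilon_0(Z)$.
\end{itemize}
The subspaces and $\varepsilon_0$ may depend on $A$, $B$ and $\eta$.
\end{defi}

\begin{thm}\label{thm_main}
Let $A,B\in\R^{n\times p}$ and $0<\eta\leq\frac1{13L}$. From generic light starts, projected OGDA has the following properties, for a constant $C$ independent of $T$.
\begin{enumerate}[label=\arabic*)]
\item If $\mu_+>0$ and $\eta\leq\frac{\sqrt{\mu_+}}{2L^2}$, then for all $T>C/\sqrt{\mu_+}$ both average payoffs are positive and
\[
\sqrt{\gamma_1(T)\,\gamma_2(T)}\ \geq\ \sqrt{\mu_+}-\frac CT .
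\]
\item For all $T\geq1$,
\[
\gamma_1(T)+\gamma_2(T)\ \geq\ 2\sigma-14\,\eta L^2-\frac CT .
\]
\end{enumerate}
\end{thm}

\subsection{Comments on Theorem \ref{thm_main}}

\begin{enumerate}[label=\alph*),wide]
\item Part 1) and Proposition \ref{pro_ne} give \eqref{headline}. In particular, no Nash equilibrium Pareto dominates a limit point of the average payoffs. If the play converges, its limit is an equilibrium with the largest Nash product.

\item Part 2) matters most when $\mu_+=0$, that is, when no equilibrium benefits both players. As soon as $\cS(A,B)\not\subset\R_-$, learning with a small step creates a positive surplus. This surplus does not vanish as $\eta\to0$, so it is not an effect of discretization.

\item The players may use different step sizes. Changing the step of player 1 amounts to multiplying $A$ by a positive number, which multiplies both sides of \eqref{headline} by that number.

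\item The bound takes effect quickly. For a cold start, the proof of part 1) gives
\[
C=O\Big(\frac{L}{\eta\sqrt{\mu_+}}\,\log\frac{L}{\eta\,\mu_+\,\vartheta}\Big)
\]
with a universal implied constant. Here $\vartheta$ is the absolute value of the component of $x_0$ along one unit vector determined by the game. If $x_0$ is uniform on the sphere, $\vartheta$ is of order $n^{-1/2}$, and the dimension enters only through $\log n$.

\item Large initializations are partly covered. Take $(x_0,y_0)$ generic, with $x_{-1}=x_0$ and $y_{-1}=y_0$. The conditions of Lemma \ref{lem_start}, which are all that the proof uses, then hold at stage $0$ for one of $(x_0,y_0)$ and $(x_0,-y_0)$. So each part of the theorem holds with probability at least $1/2$ if $x_0$ and $y_0$ are independent with symmetric densities.

\item The Euclidean geometry matters. Take $A=B$ and replace the balls by cubes. The best equilibrium then maximizes $x^TAy$ over sign vectors, a MAX SNP-hard problem \cite{an}. An analogue of part 1) with polynomial bounds would be an approximation scheme for it.
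\end{enumerate}

\subsection{Real spectrum: selection of the bargaining equilibrium}

Under the assumptions of \cite[Theorem 3.15]{dmr}, we can say what the infinite payoffs become once the actions are bounded.

\begin{thm}\label{thm_select}
Assume that $\cS(A,B)\subset\R$, that $M$ is diagonalizable over $\C$, and that $0<\eta\leq\frac1{13L}$.
\begin{enumerate}[label=\arabic*)]
\item If $\mu_+=0$, projected OGDA converges from every initialization to a Nash equilibrium with payoffs $(0,0)$.
\item If $\mu_+>0$ is a simple eigenvalue of $B^TA$, then from generic light starts projected OGDA converges to one of the two equilibria $\pm(x^*,y^*)$ that maximize the Nash product.
\end{enumerate}
\end{thm}

In case 2), inequality \eqref{headline} is an equality. By comment c), the selected equilibrium does not depend on which player learns faster.

\subsection{Extension to other learning rules}

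Many algorithms act on the cumulative gradients, or scores,
\[
U_{t+1}=U_t+Ay_t,\qquad V_{t+1}=V_t+B^Tx_t .
\]

\begin{defi}
Player 1 follows a \emph{radial no-regret rule} if $x_t=U_t/N_t$ for some numbers $N_t>0$, which may depend on the whole history, and if
\[
\norm{U_t}\leq N_t\leq\norm{U_t}+o(t),\qquad T\gamma_1(T)\geq\norm{U_T}-o(T).
\]
The definition for player 2 is the same, with $y_t=V_t/N'_t$.
\end{defi}

The last inequality is the usual no-regret property on the ball. With learning rates $\eta_t$ of order $t^{-1/2}$, the class contains dual averaging $x_t=\Pi(\eta_tU_t)$, exponential weights with a uniform prior, and follow-the-perturbed-leader with Gaussian noise, where the player uses the mean of her mixed action (see \cite{cbl} for these methods). Indeed, each of them plays $F(\eta_t\norm{U_t})\,U_t/\norm{U_t}$, with $F(r)\geq c\min\{r,1\}$ for some $c>0$ and $F(r)\to1$ as $r\to\infty$.

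We also consider \emph{lazy OGDA}, defined by $x_t=\Pi(\eta\tilde U_t)$ and $y_t=\Pi(\eta\tilde V_t)$, with $U_{-1}=U_0$ and $V_{-1}=V_0$. It obeys \eqref{ogda} as long as the constraints are slack.

Since scores never forget, these dynamics evolve on the time scale $\log t$. The matching averages are
\[
\Gamma_i(T)=\frac1{\log T}\sum_{t=1}^T\frac{g_i(t)}t .
\]

\begin{thm}\label{thm_rules}
Let $A,B\in\R^{n\times p}$ with $\cS(A,B)\not\subset\R_-$, so that $\sigma>0$. Let $V_0=0$, and let $U_0$ lie outside a proper subspace determined by the game. Assume that
\begin{enumerate}[label=(\roman*)]
\item each player follows a radial no-regret rule, not necessarily the same one, or
\item both players follow lazy OGDA with $0<\eta\leq\frac\sigma{13L^2}$.
\end{enumerate}
Then $\liminf\Gamma_i(T)\geq\sigma^2/L$ for $i=1,2$, and
\[
\liminf_{T\to\infty}\Gamma_1(T)\Gamma_2(T)\geq\sigma^2\geq\mu_+,\qquad
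\limsup_{T\to\infty}\gamma_1(T)\gamma_2(T)\geq\sigma^2 .
\]
\end{thm}

The condition $\cS(A,B)\subset\R_-$ appears in \cite{dmr} as the spectral condition for convergence. Theorem \ref{thm_rules} shows that whenever it fails, \emph{both} players earn a positive amount. If $\sigma$ is attained only at non-real eigenvalues, their Nash product is strictly larger than that of every equilibrium.

\section{Illustration: Bargaining and Pursuit}\label{sec_illus}

\subsection{Choosing a joint project}

Let $A=\diag(\alpha_k)$ and $B=\diag(\beta_k)$ have positive diagonal entries. Putting both budgets on project $k$ is an equilibrium with payoffs $(\alpha_k,\beta_k)$. Suppose that $\alpha_k\beta_k$ has a unique maximizer. By Theorem \ref{thm_select}, OGDA selects this project. This remains true if player 1 starts with almost all her budget on her favorite project while player 2 starts at zero.

With two projects, the selected one is risk dominant in the underlying coordination game \cite{hsel}. On simplices, by contrast, every project is a strict equilibrium and attracts an open set of initial conditions.

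\subsection{Optimal cooperation out of equilibrium}

Let $A$ and $B$ be orthogonal matrices, and let $e^{i\theta_k}$, with $|\theta_k|\leq\pi$, be the eigenvalues of $B^TA$. The largest feasible total payoff is
\[
\norm{A+B}=\norm{I+B^TA}=\max_k2\cos(\theta_k/2)=2\sigma .
\]
So projected OGDA attains the social optimum up to $14\eta$. Under Theorem \ref{thm_rules}, both $\Gamma_1(T)$ and $\Gamma_2(T)$ converge to $\sigma$, which is the Nash bargaining solution of the whole feasible set. In particular, the constant $\sigma$ cannot be improved in either theorem.

For instance, identify $\R^2$ with $\C$, and take the payoffs $\re(\bar xy)$ and $\re(e^{i\theta}x\bar y)$ with $0<\theta<\pi$. Player 1 wants to match player 2, who wants to be ahead by the angle $\theta$. In a correlated equilibrium, neither player gains by rotating her action. This forces both $m=\mathbb E[\bar xy]$ and $e^{i\theta}\bar m$ to be non-negative reals, so $m=0$. Every Nash or correlated equilibrium therefore pays $(0,0)$, while each learner earns $\cos(\theta/2)$.

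\subsection{Large random games}

Consider the symmetric game $B=A^T$, where $A$ is $n\times n$ with independent $\mathcal N(0,1/n)$ entries. Then $\sigma$ is the largest value of $|\re\kappa|$ over the eigenvalues $\kappa$ of $A$, and $\sqrt{\mu_+}$ is the same maximum over the real eigenvalues. It is known that $\sqrt n(\sigma-1)\to+\infty$ in probability \cite{cesx}, whereas $\sqrt n(\sqrt{\mu_+}-1)$ is bounded in probability \cite{rs}. With probability tending to one, the rules of Theorem \ref{thm_rules} thus obtain a strictly larger Nash product than every equilibrium, although the guaranteed margin is small.

\subsection{Discussion and limitations}

The results of Section \ref{sec_ball} concern two players, Euclidean balls, payoffs without linear terms, and exact gradients. They do not cover finite games. We have not proved Theorem \ref{thm_main} for almost every initialization in the balls. The proof needs two observables to take the same sign at some stage, and we cannot exclude that their signs stay opposite on a set of large initializations of positive measure. Finally, \eqref{headline} compares learning with each equilibrium separately. A public lottery over several equilibria can have a larger Nash product.

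\section{Conclusion}\label{sec_concl}

The cooperation found in \cite{dmr} is a general feature of gradient learning in bilinear games. Without constraints, it is essentially the only alternative to convergence. With a Euclidean budget, it is at least as good as the best Nash equilibrium in the sense of Nash's product, and it can be much better. In these games, a guarantee on payoffs is available even when convergence is not.

Three problems seem worth pursuing: arbitrary initializations, noisy gradients, and the identification of networks with more than two players in which a similar comparison holds.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm_free}}

\subsubsection{The characteristic roots}

Let $z_t=(x_t,y_t)$ and $K=\Sp(M)\cup\{0\}$. Every $\kappa\in K$ satisfies $|\kappa|\leq\sqrt{\mu_{\max}}$. Since \eqref{ogda_aff} is an affine recursion, for large $t$ we have $z_t=\sum_\lambda P_\lambda(t)\lambda^t$ with vector polynomials $P_\lambda$. Here $\lambda$ ranges over the nonzero solutions of
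\[
\lambda(\lambda-1)=s(2\lambda-1),\qquad s=\eta\kappa,\quad\kappa\in K .
\]
In terms of $\nu=2\lambda-1$, this equation is $\nu-1/\nu=4s$. From $|\nu|-1/|\nu|\leq4|s|<2/\sqrt3$ we get
\begin{equation}\label{nu}
|\nu|<\sqrt3 .
\end{equation}
If $|\lambda|\geq1$, then $|1+\nu|\geq2$, so $\re\nu>0$ by \eqref{nu}. The two solutions $\nu=2s\pm\sqrt{1+4s^2}$ have product $-1$, so their real parts have opposite signs. Hence any root with $|\lambda|\geq1$ is equal to
\[
\lambda(s):=s+\tfrac12\big(1+\sqrt{1+4s^2}\big).
\]
This function is analytic for $|s|<1/2$, and $\log|\lambda(s)|=\re(s+s^2/2)+O(|s|^3)$. The numbers $\re\kappa$ and $\re\kappa^2$ determine $\kappa$ up to conjugation. So if $\kappa,\kappa'\in K$ and $\kappa'\notin\{\kappa,\bar\kappa\}$, the real-analytic function $\eta\mapsto|\lambda(\eta\kappa)|^2-|\lambda(\eta\kappa')|^2$ is not identically zero. It has finitely many zeros in the closure of our range of step sizes, and we exclude them all. Two roots with the same modulus $\geq1$ are then equal or conjugate, and the only root of modulus $1$ is $\lambda(0)=1$.

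\begin{lemma}\label{lem_angle}
If $\lambda=\lambda(\eta\kappa)$ is not real and $|\lambda|>1$, then
$\displaystyle\frac{\re\kappa}{|\lambda|^2-1}>\frac{|\kappa|}{|\lambda^2-1|}$.
\end{lemma}

\begin{proof}
We may assume $\im\lambda>0$. Then $\im\kappa>0$, because $4\eta\kappa=\nu-1/\nu$. The number $\omega=\frac{\lambda-1}{\lambda+1}$ has its argument in $(0,\pi/2)$, and $\cos\arg\omega=(|\lambda|^2-1)/|\lambda^2-1|$. Moreover
\[
\frac\omega{\eta\kappa}=\frac3{\lambda+1}-\frac1\lambda,\qquad\text{so}\qquad
\im\frac\omega{\eta\kappa}=\frac{(3-|\nu|^2)\,\im\lambda}{2|\lambda|^2|\lambda+1|^2}>0
\]
by \eqref{nu}. Hence $0<\arg\kappa<\arg\omega$, and $\cos\arg\kappa>\cos\arg\omega$.
\end{proof}

\subsubsection{The three cases}

Suppose first that $P_\lambda\neq0$ for some $|\lambda|>1$. Take such a root with maximal modulus, and let $k=\deg P_\lambda$. Then
\[
z_t=t^k\big(\re(\lambda^t(\xi,\upsilon))+o(|\lambda|^t)\big),
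\]
where $(\xi,\upsilon)\neq0$ is a multiple of the leading coefficient of $P_\lambda$, and is real if $\lambda$ is real. Identifying leading terms in \eqref{ogda_aff} gives $A\upsilon=\kappa\xi$ and $B^T\xi=\kappa\upsilon$. As $\kappa\neq0$, both $\xi$ and $\upsilon$ are nonzero. We obtain
\begin{equation}\label{stage}
g_1(t)=\tfrac12t^{2k}\Big(\re\kappa\,\norm\xi^2|\lambda|^{2t}+\re\big(\kappa\,\xi^T\xi\,\lambda^{2t}\big)+o(|\lambda|^{2t})\Big),
\end{equation}
and by summation
\begin{equation}\label{cumul}
\sum_{t<T}g_1(t)=\tfrac12T^{2k}\Big(\frac{\re\kappa\,\norm\xi^2}{|\lambda|^2-1}|\lambda|^{2T}+\re\frac{\kappa\,\xi^T\xi\,\lambda^{2T}}{\lambda^2-1}+o(|\lambda|^{2T})\Big).
\end{equation}
If $\lambda$ is real, then $\lambda>1$ and $\kappa>0$, so both main terms are positive. Otherwise we use Lemma \ref{lem_angle} and $|\xi^T\xi|\leq\norm\xi^2$. In either case the sum is eventually at least $cT^{2k}|\lambda|^{2T}$ for some $c>0$. The same holds for player 2, and we are in case 2).

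In the remaining situation, $z_t$ differs from a polynomial $P(t)=(P^1(t),P^2(t))$ by an exponentially small term. If $P$ is constant, it is a fixed point of \eqref{ogda_aff}, and we are in case 1). Otherwise let $R=AP^2+b$, so that
\[
P^1(t+1)-P^1(t)=\eta\big(2R(t)-R(t-1)\big).
\]
If $P^1$ is constant, then $R=0$ and $g_1(t)\to0$. If $P^1$ has leading term $\xi t^k$ with $k\geq1$, then $R$ has leading term $k\xi t^{k-1}/\eta$, and $g_1(t)\sim k\norm\xi^2t^{2k-1}/\eta$. The same holds for player 2, which gives case 3).

If an equilibrium exists, we may translate it to the origin, so that $P(t+1)-P(t)=\eta M(2P(t)-P(t-1))$. The leading coefficient of a nonconstant $P$ would lie in both the kernel and the range of $M$. This is impossible when $\Ker M=\Ker M^2$.

\subsubsection{Optimality of the threshold}

Let $\eta_0\in(\frac1{2\sqrt3},\frac12)$, and take a non-real $\kappa$ of modulus $1$ close to $1$. For $\eta$ near $\eta_0$, the root $\lambda=\lambda(\eta\kappa)$ satisfies $|\lambda|>1$ and $|\nu|>\sqrt3$. The proof of Lemma \ref{lem_angle} then gives the reverse strict inequality.

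Let $A=I_2$ and $b=f=0$, and let $B^T$ be the real matrix with eigenvector $\xi=(1,i\varepsilon)$ for the eigenvalue $\kappa^2$. Then $\mu_{\max}=1$, and $z_t=\re(\lambda^t(\xi,\kappa\xi))$ is an OGDA trajectory. For small $\varepsilon$, the ratio $|\xi^T\xi|/\norm\xi^2$ is close to $1$, so the oscillating term in \eqref{cumul} has the larger amplitude. For all but countably many $\eta$ near $\eta_0$, the number $\arg\lambda/\pi$ is irrational, and then $\liminf\gamma_1(T)=-\infty$. \qed

\subsection{Proof of Theorem \ref{thm_main}}

Put $h=\eta L\leq1/13$. We write \eqref{pogda} as
\begin{equation}\label{mult}
(1+\eta\ell_t)\,x_{t+1}=x_t+\eta A\tilde y_t,\qquad(1+\eta\ell'_t)\,y_{t+1}=y_t+\eta B^T\tilde x_t .
\end{equation}
The \emph{damping rates} $\ell_t,\ell'_t$ belong to $[0,3L]$. They satisfy $\ell_t\norm{x_{t+1}}^2=\ell_t$ and $\ell'_t\norm{y_{t+1}}^2=\ell'_t$.

\subsubsection{Payoffs dominate damping rates}

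Whenever vectors satisfy $(1+\eta\ell_t)x_{t+1}=x_t+\eta\tilde u_t$, we have
\begin{equation}\label{ident}
\langle x_{t+1},u_{t+1}\rangle=\ell_t\norm{x_{t+1}}^2+\frac{\norm{\delta x_{t+1}}^2}{2\eta}-\langle\delta u_t,\delta x_{t+1}\rangle+E_{t+1}-E_t,
\end{equation}
where $E_t=\frac1{2\eta}\norm{x_t}^2+\langle\delta u_t,x_t\rangle$. To see this, take the scalar product with $x_{t+1}$ and use $\tilde u_t=u_{t+1}-\delta u_{t+1}+\delta u_t$.

\begin{lemma}\label{lem_pay}
If $w>0$ and $h(w+1/w)\leq1$, then
\[
T\Big(w\gamma_1(T)+\frac{\gamma_2(T)}w\Big)\geq\sum_{t=0}^{T-1}\Big(w\ell_t+\frac{\ell'_t}w\Big)-\frac3\eta\Big(w+\frac1w\Big).
\]
\end{lemma}

\begin{proof}
Let $X^2=\sum_{t=0}^T\norm{\delta x_t}^2$ and $Y^2=\sum_{t=0}^T\norm{\delta y_t}^2$. We sum \eqref{ident} with $u_t=Ay_t$. Since $\norm{\delta x_0}\leq2$ and $E_T-E_0\geq-\frac1{2\eta}-4L$, we get
\[
T\gamma_1(T)\geq\sum_{t<T}\ell_t+\frac{X^2}{2\eta}-LXY-\frac3\eta .
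\]
The symmetric inequality holds for player 2. Combine the two with weights $w$ and $1/w$, and use $\frac1{2\eta}(wX^2+Y^2/w)\geq XY/\eta\geq L(w+1/w)XY$.
\end{proof}

\subsubsection{The observables}

Let $\mu\in\cS(A,B)\setminus\{0\}$ and $\kappa=\sqrt\mu$, so that $|\kappa|\leq L$. Choose $\psi\neq0$ with $A^TB\psi=\mu\psi$, real if $\mu>0$, and put $\varphi=B\psi/\kappa$. Then
\begin{equation}\label{left}
A^T\varphi=\kappa\psi,\qquad B\psi=\kappa\varphi .
\end{equation}
Define $a_t=\varphi^Tx_t$, $b_t=\psi^Ty_t$ and $\zeta_t=(a_t,b_t)$. These sequences are bounded, and \eqref{mult} gives
\begin{equation}\label{mode}
(1+\eta\ell_t)\,a_{t+1}=a_t+\eta\kappa\tilde b_t,\qquad(1+\eta\ell'_t)\,b_{t+1}=b_t+\eta\kappa\tilde a_t .
\end{equation}

\begin{lemma}\label{lem_start}
The following holds from generic light starts.
\begin{enumerate}[label=\alph*)]
\item If $\kappa>0$, then at some stage $a_t,b_t,\tilde a_t,\tilde b_t$ are nonzero and have the same sign.
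\item If $\re\kappa>6\eta L^2$, then at some stage $\zeta_t\neq0$, $\re(a_t\bar b_t)\geq0$ and $\norm{\delta\zeta_t}\leq5h\norm{\zeta_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a cold start, assume $\varphi^Tx_0\neq0$. Then b) holds at stage $0$. At stage $1$ we have $a_1=\tilde a_1=a_0$ and $\tilde b_1=2b_1=2\eta\kappa a_0$, which gives a).

For a small start, consider first the unconstrained trajectory issued from $Z$. Put $s=\eta\kappa$ and $c=\frac12(1+\sqrt{1+4s^2})$, so that $|s|\leq h$ and $|c-1|\leq2h^2$. The sequence $a_t+b_t$ satisfies a linear recursion with roots $c+s$ and $1-c+s$. The sequence $a_t-b_t$ satisfies one with roots $c-s$ and $1-c-s$. In both cases of the lemma $\re(s\bar c)>0$, so $\lambda=c+s$ has strictly the largest modulus among these four roots.

Therefore $\lambda^{-t}\zeta_t\to(k(Z),k(Z))$, where $k$ is a nonzero linear form. If $k(Z)\neq0$, the required conditions hold at some large stage, because $|1-1/\lambda|<5h$. For small $\varepsilon$, the trajectory issued from $\varepsilon Z$ is not projected up to that stage.
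\end{proof}

\subsubsection{Proof of part 1)}

Take $\kappa=\sqrt{\mu_+}$. After changing the sign of $(\varphi,\psi)$ if needed, $a_t,b_t,\tilde a_t,\tilde b_t$ are positive at some stage $t_0$. If they are positive at stage $t$, then \eqref{mode} gives $0<a_t\leq(1+3h)a_{t+1}\leq\frac32a_{t+1}$, and similarly for $b$. By induction, all four stay positive, and
\begin{equation}\label{pos}
\tfrac12a_t\leq\tilde a_t\leq2a_t,\qquad\tfrac12b_t\leq\tilde b_t\leq2b_t\qquad(t>t_0).
\end{equation}

\begin{lemma}\label{lem_damp}
There is a constant $C_1$ such that, for all $T$ and all $w\in[\kappa/L,L/\kappa]$,
\[
\sum_{t=0}^{T-1}\Big(w\ell_t+\frac{\ell'_t}w\Big)\geq2\kappa T-C_1 .
\]
\end{lemma}

\begin{proof}
Let $H(s)=e^{-s}-1+s\geq0$. We first note that
\begin{equation}\label{elem}
\log(2-e^{-s})\geq s-4H(s)\qquad\text{for }s\geq-\log\tfrac32 .
\end{equation}
Indeed, $d=1-e^{-s}$ lies in $[-\frac12,1)$. On this interval $H(s)=-\log(1-d)-d\geq d^2/3$ and $\log(1+d)\geq d-d^2$. So $\log(1+d)\geq d-3H(s)=s-4H(s)$.

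For $t\geq t_0$ put $\alpha_t=\log(a_{t+1}/a_t)$ and $\beta_t=\log(b_{t+1}/b_t)$. Both are at least $-\log\frac32$. Dividing \eqref{mode} by $a_{t+1}$ and by $b_{t+1}$ gives
\[
\eta\ell_t=H(\alpha_t)-\alpha_t+\eta\kappa\frac{\tilde b_t}{a_{t+1}},\qquad
\eta\ell'_t=H(\beta_t)-\beta_t+\eta\kappa\frac{\tilde a_t}{b_{t+1}} .
\]
Since $u\geq1+\log u$ for $u>0$,
\[
\frac{w\tilde b_t}{a_{t+1}}+\frac{\tilde a_t}{w\,b_{t+1}}\geq2+\log\frac{\tilde a_t}{a_{t+1}}+\log\frac{\tilde b_t}{b_{t+1}} .
\]
For $t>t_0$, inequality \eqref{elem} gives
\[
\log\frac{\tilde a_t}{a_{t+1}}=\log(2-e^{-\alpha_{t-1}})-\alpha_t\geq\alpha_{t-1}-\alpha_t-4H(\alpha_{t-1}),
\]
and similarly for $b$. Hence $\eta(w\ell_t+\ell'_t/w)\geq2\eta\kappa+D_t+D'_t$, where
\[
D_t=wH(\alpha_t)-4\eta\kappa H(\alpha_{t-1})+\eta\kappa(\alpha_{t-1}-\alpha_t)-w\alpha_t ,
\]
and $D'_t$ is the same expression with $\beta$ and $1/w$.

Now $w\geq\kappa/L\geq4\eta\kappa$. Summing over $t_0<t<T$ and dropping non-negative terms, we get for $T\geq t_0+2$
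\[
\sum_tD_t\geq\big(wH(\alpha_{T-1})-\eta\kappa\alpha_{T-1}\big)+\eta\kappa\big(\alpha_{t_0}-4H(\alpha_{t_0})\big)+w\log\frac{a_{t_0+1}}{a_T}.
\]
The first bracket is at least $\eta\kappa(e^{-\alpha_{T-1}}-1)\geq-\eta\kappa$, and $a_T\leq\norm\varphi$. So $\sum D_t$ is bounded below, uniformly in $T$ and $w$. The same holds for $\sum D'_t$. The first $t_0+1$ stages contribute non-negative terms, and the lemma follows.
\end{proof}

For $w\in[\kappa/L,L/\kappa]$ we have $h(w+1/w)\leq2\eta L^2/\kappa\leq1$. Lemmas \ref{lem_pay} and \ref{lem_damp} thus give a constant $C$ such that, with $\epsilon=C/T$ and $\gamma_i=\gamma_i(T)$,
\begin{equation}\label{lines}
w\gamma_1+\gamma_2/w\geq2\kappa-\epsilon\qquad\text{for all }w\in[\kappa/L,L/\kappa].
\end{equation}
Assume $\epsilon<\kappa$, and recall that $\gamma_i\leq L$. If $\gamma_1\geq\kappa^2/L$, take $w=\kappa/\gamma_1$ to get $\gamma_1\gamma_2\geq\kappa(\kappa-\epsilon)$. Otherwise take $w=L/\kappa$. Both terms on the left of \eqref{lines} are then at most $\kappa$, so both are at least $\kappa-\epsilon$. In either case $\gamma_1,\gamma_2>0$ and $\gamma_1\gamma_2\geq(\kappa-\epsilon)^2$. This proves part 1).

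For a cold start we have $t_0=1$, and $\alpha_1,\beta_1$ are bounded by universal constants. Also $a_2\geq a_0/2$, $b_2\geq\eta\kappa a_0/2$ and $\norm\psi\leq L\norm\varphi/\kappa$. This gives the value of $C$ in comment d), with $\vartheta=|\varphi^Tx_0|/\norm\varphi$.

\subsubsection{Proof of part 2)}

By Lemma \ref{lem_pay} with $w=1$, it is enough to bound $\sum(\ell_t+\ell'_t)$ from below. There is nothing to prove if $\sigma\leq7\eta L^2$. Otherwise choose $\kappa$ with $\re\kappa=\sigma$, and start from the stage given by Lemma \ref{lem_start} b).

If $\zeta_t\neq0$ and $\norm{\delta\zeta_t}\leq5h\norm{\zeta_t}$, then \eqref{mode} gives
\[
\norm{\delta\zeta_{t+1}}\leq h\norm{\tilde\zeta_t}+3h\norm{\zeta_{t+1}}
\leq h(1+5h)\big(\norm{\zeta_{t+1}}+\norm{\delta\zeta_{t+1}}\big)+3h\norm{\zeta_{t+1}} .
\]
As $h\leq1/13$, this implies $\norm{\delta\zeta_{t+1}}\leq5h\norm{\zeta_{t+1}}$, and hence $\zeta_{t+1}\neq0$. These two properties therefore persist.

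Let $Q_t=\re(a_t\bar b_t)$. Multiply the first equation of \eqref{mode} by the conjugate of the second, and take real parts:
\begin{align*}
(1+\eta\ell_t)(1+\eta\ell'_t)\,Q_{t+1}
&\geq Q_t+\eta\sigma\norm{\zeta_t}^2-h\norm{\delta\zeta_t}\norm{\zeta_t}-\tfrac12h^2\norm{\tilde\zeta_t}^2\\
&\geq Q_t+(\eta\sigma-6h^2)\norm{\zeta_t}^2 .
\end{align*}
So $Q_t$ is positive from the next stage on. Using $\norm{\zeta_t}^2\geq2Q_t$, and $u-u^2/2\leq\log(1+u)\leq u$ for $u\geq0$, we obtain
\[
\eta(\ell_t+\ell'_t)\geq2\eta\sigma-14h^2+\log Q_t-\log Q_{t+1}.
\]
Since $Q_t$ is bounded above, summing over $t$ proves part 2). \qed

\subsection{Proof of Theorem \ref{thm_select}}

The matrices $BA^T$ and $A^TB$ are the diagonal blocks of $(M^T)^2$, so they are diagonalizable over $\R$. Their kernels are $\Ker A^T$ and $\Ker B$, because $M^T$ is diagonalizable. For $\mu\neq0$, the matrix $A^T$ maps the $\mu$-eigenspace of $BA^T$ bijectively onto that of $A^TB$. We can thus choose linear coordinates for $x$ and $y$, grouped in pairs $(a,b)$ attached to the eigenvalues $\mu$. For $\mu>0$ the pair obeys \eqref{mode}. For $\mu=0$ we complete a single coordinate by the zero form, and \eqref{mode} holds with $\kappa=0$.

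\medskip\noindent\emph{Negative eigenvalues.}
For $\mu=-\omega^2$ with $0<\omega\leq L$, a real normalization gives
\[
(1+\eta\ell_t)a_{t+1}=a_t+\eta\omega\tilde b_t,\qquad(1+\eta\ell'_t)b_{t+1}=b_t-\eta\omega\tilde a_t .
\]
Apply \eqref{ident} to both equations and add. The left-hand sides cancel, so
\[
\ell_ta_{t+1}^2+\ell'_tb_{t+1}^2+\frac{\norm{\delta\zeta_{t+1}}^2}{2\eta}\leq L\norm{\delta\zeta_t}\norm{\delta\zeta_{t+1}}+F_t-F_{t+1},
\]
where $F_t\geq\frac1{2\eta}\norm{\zeta_t}^2-L\norm{\delta\zeta_t}\norm{\zeta_t}\geq-\frac12\eta L^2\norm{\delta\zeta_t}^2$. Since $\frac1{2\eta}>L+\frac12\eta L^2$, summing shows that $\sum\norm{\delta\zeta_t}^2$ and $\sum(\ell_ta_{t+1}^2+\ell'_tb_{t+1}^2)$ are finite. Hence $\eta\omega\tilde b_t=\delta a_{t+1}+\eta\ell_ta_{t+1}\to0$. So $b_t\to0$, and in the same way $a_t\to0$.

If $\mu_+=0$, the remaining coordinates are divided by a number $\geq1$ at each stage, so they converge. The limit of the play satisfies $Ay=0$ and $B^Tx=0$. This proves part 1).

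\medskip\noindent\emph{Eigenvalues in $[0,\mu_+)$.}
Let now $(a,b)$ be the pair attached to $\kappa=\sqrt{\mu_+}$. From generic light starts we may assume \eqref{pos}. For $t>t_0$ we have $b_{t+1}\geq\frac12(b_t+\frac12\eta\kappa a_t)$ and $a_{t+1}\leq a_t+b_t$, and symmetrically. So there is $c>0$ such that
\begin{equation}\label{ratio}
\tilde b_t\geq c\,a_t\quad\text{and}\quad\tilde a_t\geq c\,b_t\qquad\text{for all large }t .
\end{equation}
With $r_t=1+\eta\ell_t\leq3/2$, equation \eqref{mode} can be written with non-negative coefficients:
\[
r_ta_{t+1}=a_t+\eta\kappa\tilde b_t,\qquad r_t\tilde a_{t+1}=(2-r_t)a_t+2\eta\kappa\tilde b_t .
\]
A pair $(a',b')$ attached to $\kappa'\in[0,\kappa)$ obeys the same equations with $\kappa'$ in place of $\kappa$. Let $R_t$ be the largest of $|a'_t|/a_t$, $|\tilde a'_t|/\tilde a_t$, $|b'_t|/b_t$ and $|\tilde b'_t|/\tilde b_t$. By \eqref{ratio}, for large $t$,
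\[
R_{t+1}\leq\frac{1+\eta\kappa'c}{1+\eta\kappa c}\,R_t .
\]
Thus $R_t\to0$, and $(a'_t,b'_t)\to0$.

\medskip\noindent\emph{The top eigenvalue.}
Let $(x^*,y^*)$ be an equilibrium with product $\mu_+$. It is unique up to sign, and $Ay^*=\alpha x^*$ with $\alpha>0$. All the coordinates other than $(a,b)$ vanish at $(x^*,y^*)$. Since $\alpha\,\varphi^Tx^*=\kappa\,\psi^Ty^*$, we can choose the sign so that $\varphi^Tx^*$ and $\psi^Ty^*$ are positive. The previous steps give
\[
x_t=s_tx^*+o(1),\qquad y_t=s'_ty^*+o(1),
\]
with $s_t=a_t/\varphi^Tx^*>0$ and $s'_t=b_t/\psi^Ty^*>0$.

Put $v_t=s_t+\eta\alpha\tilde s'_t$. Then $s_{t+1}=v_t/r_t$ and $r_t=\max\{1,v_t\}+o(1)$. By \eqref{ratio}, $v_t\geq(1+c')s_t$ for some $c'>0$ and all large $t$. Hence
\[
s_{t+1}\geq(1-o(1))\min\{1,(1+c')s_t\},
\]
which forces $\liminf s_t\geq1$. As $\norm{x_t}\leq1$, we conclude that $x_t\to x^*$. In the same way $y_t\to y^*$. \qed

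\subsection{Proof of Theorem \ref{thm_rules}}

Choose $\kappa$ with $\re\kappa=\sigma$, and $\varphi,\psi$ as in \eqref{left}. In this subsection we put $a_t=\varphi^TU_t$, $b_t=\psi^TV_t$, $\zeta_t=(a_t,b_t)$ and $Q_t=\re(a_t\bar b_t)$. We assume $a_0\neq0$, which excludes a proper subspace. Note that $Q_0=0$ and $Q_t=O(t^2)$. In case (ii) we put $N_t=\max\{1/\eta,\norm{\tilde U_t}\}$ and $N'_t=\max\{1/\eta,\norm{\tilde V_t}\}$. In both cases $N_t$ and $N'_t$ are $O(t)$.

We will show that $Q_1>0$, that
\begin{equation}\label{growth}
Q_{t+1}\geq Q_t\Big(1+\frac{2\sigma_t}{\sqrt{N_tN'_t}}\Big)\qquad\text{with }\sigma_t>0,\ \sigma_t\to\sigma,
\end{equation}
and that
\begin{equation}\label{noregret}
\gamma_1(t)\geq N_t/t-o(1),\qquad\gamma_2(t)\geq N'_t/t-o(1).
\end{equation}
We use the norms $\norm{(a,b)}_t^2=|a|^2/N_t+|b|^2/N'_t$, for which $\norm{\zeta_t}_t^2\geq2Q_t/\sqrt{N_tN'_t}$.

\subsubsection{Radial no-regret rules}

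Here $a_{t+1}=a_t+\kappa b_t/N'_t$ and $b_{t+1}=b_t+\kappa a_t/N_t$. Therefore
\[
Q_{t+1}=\Big(1+\frac{|\kappa|^2}{N_tN'_t}\Big)Q_t+\sigma\norm{\zeta_t}_t^2 .
\]
This gives $Q_1>0$, and \eqref{growth} with $\sigma_t=\sigma$. Inequalities \eqref{noregret} hold by definition.

\subsubsection{Lazy OGDA}

Here $\delta a_{t+1}=\kappa\tilde b_t/N'_t$ and $\delta b_{t+1}=\kappa\tilde a_t/N_t$. With $h_t=|\kappa|/\sqrt{N_tN'_t}\leq\eta L\leq1/13$, this yields $\norm{\delta\zeta_{t+1}}_t=h_t\norm{\tilde\zeta_t}_t$. The numbers $N_t,N'_t$ are at least $1/\eta$ and move by at most $3L$ per stage. They thus change by a factor of at most $\theta=16/13$.

We claim that $\zeta_t\neq0$ and $\norm{\delta\zeta_t}_t\leq3h_t\norm{\zeta_t}_t$ for all $t$. This is true at $t=0$. If it is true at $t$, then $\norm{\tilde\zeta_t}_t\leq\theta\norm{\zeta_t}_t$, so $\norm{\zeta_{t+1}}_t\geq(1-\theta/13)\norm{\zeta_t}_t>0$. Changing the norm and using $h_t\leq\theta h_{t+1}$, we get
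\[
\frac{\norm{\delta\zeta_{t+1}}_{t+1}}{\norm{\zeta_{t+1}}_{t+1}}\leq\frac{\theta^3}{1-\theta/13}\,h_{t+1}\leq3h_{t+1},
\]
which proves the claim. Expanding $Q_{t+1}$ now gives
\[
Q_{t+1}-Q_t\geq\sigma\norm{\zeta_t}_t^2-L\norm{\delta\zeta_t}_t\norm{\zeta_t}_t-\tfrac12Lh_t\norm{\tilde\zeta_t}_t^2\geq\sigma_t\norm{\zeta_t}_t^2,
\]
with $\sigma_t=\sigma-4Lh_t\geq\sigma/2$. So $Q_1>0$ and the inequality in \eqref{growth} holds. As $N_tN'_t=O(t^2)$, it implies $Q_t\to\infty$. But $\norm{U_t}\leq2N_t$ and $\norm{V_t}\leq2N'_t$, so $Q_t=O(N_tN'_t)$. Hence $h_t\to0$ and $\sigma_t\to\sigma$.

It remains to prove \eqref{noregret}. From \eqref{growth} and $Q_t=O(t^2)$ we get $\sum_{t\leq T}(N_tN'_t)^{-1/2}=O(\log T)$. Since $N_t\geq1/\eta$ and $N'_t=O(t)$, it follows that $\sum_{t\leq T}1/N_t=O(\sqrt T\log T)$.

The convex function $\Phi(U)=\max_{\norm x\leq1}\big(\langle U,x\rangle-\frac1{2\eta}\norm x^2\big)$ has gradient $\Pi(\eta U)$, and $\Phi(U)\geq\norm U-\frac1{2\eta}$. Also
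\[
\norm{\Pi(\eta U_{t+1})-x_t}\leq2\norm{U_{t+1}-\tilde U_t}/N_t\leq4L/N_t .
\]
By convexity, $\Phi(U_{t+1})-\Phi(U_t)\leq\langle\Pi(\eta U_{t+1}),Ay_t\rangle\leq g_1(t)+4L^2/N_t$. Summing gives $T\gamma_1(T)\geq\norm{U_T}-o(T)\geq N_T-o(T)$. The same holds for player 2.

\subsubsection{End of the proof}

Put $\pi_t=\sqrt{N_tN'_t}/t$, and fix $0<\sigma'<\sigma$ and $\varepsilon>0$. In \eqref{growth} we may replace $\pi_t$ by the larger number $\pi_t+\varepsilon$. Taking logarithms and using $Q_t=O(t^2)$, we obtain
\[
\sum_{t=1}^T\frac{\sigma'}{t(\pi_t+\varepsilon)}\leq\log T+O(1).
\]
Since $\sigma'/u\geq2-u/\sigma'$ for $u>0$, this implies $\sum_{t\leq T}(\pi_t+\varepsilon)/t\geq\sigma'\log T-O(1)$. Letting $\sigma'\to\sigma$ and $\varepsilon\to0$,
\begin{equation}\label{logmean}
\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{\pi_t}t\geq\sigma .
\end{equation}
In particular $\limsup\pi_t\geq\sigma$, so $\limsup\gamma_1(T)\gamma_2(T)\geq\sigma^2$ by \eqref{noregret}.

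Exchanging the order of summation shows that $\sum_{t\leq T}\gamma_i(t)/t=\sum_{t\leq T}g_i(t)/t+O(1)$. By \eqref{noregret} we thus have
\[
\Gamma_1(T)\geq\frac1{\log T}\sum_{t=1}^T\frac{N_t}{t^2}-o(1),\qquad
\Gamma_2(T)\geq\frac1{\log T}\sum_{t=1}^T\frac{N'_t}{t^2}-o(1).
\]
The Cauchy--Schwarz inequality and \eqref{logmean} give $\liminf\Gamma_1(T)\Gamma_2(T)\geq\sigma^2$. Finally $-o(1)\leq\Gamma_i(T)\leq L+o(1)$, so $\liminf\Gamma_i(T)\geq\sigma^2/L$ for $i=1,2$. \qed

\end{document}
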